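# A Memory–Sample Tradeoff for Online Critics under the Weighted Discounted Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Grassmannian actor-critic of Prabuchandran, Bhatnagar and Borkar minimizes a weighted discounted cost along one trajectory, and it stores more numbers than there are states. We determine how far any algorithm can reduce the storage of the critic. Fix the discount factor, let the costs be bounded, and let every transition law be within a factor of four of a known distribution $\nu$ whose atoms are at most $1/5$. For weights $\beta$, the number of steps needed to evaluate a policy, or to compare two policies, to accuracy $\epsilon$ with $B$ bits of memory is of order**

$$\frac1{\epsilon^2}\left[\sum_i\frac{\beta_i^2}{\nu_i}+\frac1B\Big(\sum_i\frac{\beta_i}{\sqrt{\nu_i}}\Big)^2\right].$$

**This holds when $B$ is at least logarithmic in $1/(\epsilon\min_i\nu_i)$ and the expression exceeds an explicit burn-in time. The constants depend only on the discount factor. The lower bound permits double sampling, and it also applies to finding an $\epsilon$-stationary point of a one-parameter Gibbs policy. For uniform $\beta$ and $\nu$ on $N$ states, limited memory costs a factor $1+N/B$ in time. The average cost objective has no such penalty.**

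***Index Terms*—Actor-critic algorithms, feature adaptation, weighted discounted cost, memory lower bounds, sample complexity.**

## I. Introduction

The performance of a policy in a Markov Decision Process (MDP) is usually measured by its long-run average cost or by its discounted cost. The discounted cost depends on the starting state, so a scalar objective is obtained by assigning weights to the states. A learner that follows one trajectory visits the states with frequencies that generally differ from these weights.

Reinforcement learning uses function approximation to avoid storing a table indexed by the states. Fixed features leave an approximation error. In [1], this error is addressed by a gradient search on the Grassmannian of features, while the actor compares the estimated costs of two perturbed policies. On $N$ states, the critic stores an $N\times K$ feature matrix and a further vector of length $N$, which is more than a table. We ask whether storage of this size belongs to the method or to the objective.

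Actor-critic algorithms with adaptive bases for the average cost are developed in [2], [3]. It is remarked in [1] that policy gradient updates are harder to implement for the discounted objective. In [4], estimation of a discounted mean is analyzed for a learner that can reset the chain. In [5], a chi-square coefficient is shown to govern policy evaluation under distribution mismatch. These works do not constrain memory.

Memory constraints have been studied extensively for independent samples. Tradeoffs for uniformity testing are given in [6], [7]. In [8], entropy on $N$ symbols is estimated with a constant number of words and about $N/\epsilon^2$ samples. The recent preprint [9] gives the optimal streaming sample complexity for that problem. These are worst-case results in terms of the alphabet size. Our streaming inequality, Theorem 1, is of the same type when all symbols are equally frequent, and we do not claim that case as new. We need it for arbitrary frequencies, where one memory serves many timescales at once. Restricting to a single timescale can lose a factor of order $\ln^2N$ (Section VII). To our knowledge, the inequality without this loss and the resulting characterization for MDPs are new.

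In this paper, we prove the tradeoff in the abstract for every weight vector and every reference distribution satisfying the stated conditions (Theorem 4). In that range, the rate of an unconstrained critic requires memory of order

$$\Big(\sum_i\beta_i/\sqrt{\nu_i}\Big)^2\Big/\sum_i\beta_i^2/\nu_i ,$$

and this many bits suffice. In the uniform case the storage can therefore be reduced to $O(N)$ bits, and no further without a loss of speed.

Several ingredients come from earlier work. Hidden random signs are used in [10]. Bounds on the conditional mean of a score given a finite message appear in [11], [12]. The chain rule behind the second inequality in (8) is from [13]. Correlating an outcome with an unknown sampling probability is in the spirit of [14]. Our algorithm is a form of first-visit Monte Carlo [15], with a schedule modeled on [16].

Section II sets out the model. Section III proves the streaming inequality, and Section IV turns it into a lower bound for MDPs. Section V describes the matching critic, which is analyzed in Section VI. Sections VII and VIII contain examples and concluding remarks.

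## II. The Framework and Preliminaries

Consider an MDP with states $S=\{1,\dots,N\}$, finitely many actions, transition probabilities $p(i,j,a)$ and costs $k(i,a)$. A stationary randomized policy $\pi_\theta$ has transition matrix $P^\theta$ and mean cost vector $k^\theta$. For a discount factor $\gamma\in(0,1)$ and a probability vector $\beta$, the objective of [1] is

$$\rho(\theta)=\beta^TV^\theta,\qquad V^\theta=\sum_{l\ge0}\gamma^l(P^\theta)^lk^\theta .$$

Let $\nu$ be a positive probability vector on $S$, with smallest entry $\nu_{\min}$.

*Assumption 1:* For all $i,j,a$, we have $|k(i,a)|\le1$ and $\nu_j/4\le p(i,j,a)\le4\nu_j$.

*Assumption 2:* $\nu_i\le1/5$ for all $i$.

Under Assumption 1, every policy mixes in constant time, and its stationary distribution is within a factor of four of $\nu$. Assumption 2 is needed only for the lower bound. Define

$$\chi=\sum_i\frac{\beta_i^2}{\nu_i},\qquad \lambda=\sum_i\frac{\beta_i}{\sqrt{\nu_i}},\qquad \Lambda_B=\chi+\frac{\lambda^2}{B}.$$

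Note that $1\le\chi\le\lambda^2\le1/\nu_{\min}$.

A *$B$-bit online algorithm* knows $\beta,\nu,\gamma$, the accuracy $\epsilon\in(0,1)$ and the policies concerned. Its memory takes at most $2^B$ values, where $B$ is a positive integer. At step $t$ it sees the state $X_t$ and chooses actions $Z_t,\tilde Z_t$. It then observes $k(X_t,Z_t)$ and two independent successors,

$$X_{t+1}\sim p(X_t,\cdot,Z_t),\qquad \tilde X_{t+1}\sim p(X_t,\cdot,\tilde Z_t).$$

The trajectory continues from $X_{t+1}$. The actions, the memory updates and the output may be arbitrary randomized functions of the time, the memory and the current observations. The second successor is the extra sample used by the residual gradient scheme in [1]. Thus every finite-precision implementation of that algorithm is covered.

We consider three tasks.

* **Evaluation:** given $\theta$, estimate $\rho(\theta)$ to within $\epsilon$.
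* **Comparison:** given two policies, return one whose cost is within $\epsilon$ of the smaller cost.
* **Stationarity:** for the Gibbs family $\pi_\theta(i,a)=e^{a\theta}/(2\cosh\theta)$ on actions $a=\pm1$, return $\theta\in[-1,1]$ with $|\theta-\Gamma(\theta-\rho'(\theta))|\le\epsilon$. Here $\Gamma$ is the projection onto $[-1,1]$.

An algorithm *solves* a task in $n$ steps if it succeeds with probability at least $2/3$ on every MDP satisfying Assumption 1, from every initial state. All lower bounds use the Gibbs family above, with $\theta=1$ for evaluation and $\theta=\pm1$ for comparison.

The positive constants $c,C$ depend only on $\gamma$ and may change between occurrences. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in nats, so a $B$-bit memory has entropy at most $B$.

## III. Information Retained about Hidden Signs

In this section we study a testing problem with independent samples, under Assumption 2. Let $q$ be a distribution on a finite set and let $\delta>0$. For $s=\pm1$, let $Q_s(\cdot\mid i,\zeta)$, with $i\in S$ and $\zeta=\pm1$, be distributions on that set such that

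$$Q_s(x\mid i,\zeta)\ge\frac{q(x)}4,\qquad (Q_+-Q_-)(x\mid i,\zeta)=\frac{2\delta\zeta}{\sqrt{\nu_i}}\,q(x)h_i(x),\qquad |h_i|\le1. \tag{1}$$

Summing over $x$ shows that each $h_i$ has mean zero under $q$.

A vector $z$ is drawn uniformly from $\{\pm1\}^N$. Given $z$, the samples $(i_t,x_t)$ are independent, with $i_t\sim\nu$ and $x_t\sim Q_s(\cdot\mid i_t,z_{i_t})$. A $B$-bit streaming algorithm starts from a constant $M_0$ and computes $M_t$ from $t$, $M_{t-1}$, the sample and fresh coins. Its output is $f=f(M_n)\in[-1,1]$. We wish to bound $\mathbb E_+f-\mathbb E_-f$.

The argument has two parts. A small memory cannot tell which samples are far in time from all others with the same index, so it suffices to consider these isolated samples. An isolated sample is in turn of little use, because the algorithm knows few of the hidden signs.

Call a random vector $Y$ *$\sigma^2$-subgaussian* if $\mathbb Ee^{b^TY}\le e^{\sigma^2\|b\|^2/2}$ for every vector $b$. We begin with two standard facts.

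*Lemma 1:* (a) If $Y$ is $\sigma^2$-subgaussian conditionally on $W$, then

$$\mathbb E\|\mathbb E[Y\mid W,M]\|^2\le2\sigma^2\,\mathsf I(Y;M\mid W).$$

(b) If $\mu$ is a law on sign vectors and $0\preceq\Sigma\preceq\mathrm{Id}$, then

$$\mathbb E_\mu z^T\Sigma z\le4\,\mathrm{KL}(\mu\,\|\,\mathrm{uniform})+2\operatorname{tr}\Sigma .$$

*Proof:* We use the inequality $\mathbb E_\mu\varphi\le\mathrm{KL}(\mu\|\mu_0)+\ln\mathbb E_{\mu_0}e^\varphi$. For (a), let $\mu$ and $\mu_0$ be the laws of $Y$ given $(W,M)$ and given $W$. Take $\varphi(Y)=(\mathbb E_\mu Y)^TY/\sigma^2$ and average.

For (b), take $\varphi=z^T\Sigma z/4$. For uniform $z$ and an independent $b\sim\mathcal N(0,\Sigma/2)$,

$$\mathbb Ee^{\varphi}=\mathbb Ee^{b^Tz}\le\mathbb Ee^{\|b\|^2/2}=\det(\mathrm{Id}-\Sigma/2)^{-1/2}\le e^{\operatorname{tr}\Sigma/2}.\qquad\blacksquare$$

Extend $Q_s$ affinely to $s\in[-1,1]$, and fix such an $s$. By (1), we can generate the samples with labels that the algorithm does not see. With probability $1/4$ a sample is *blank*, and $x_t\sim q$. Otherwise it is *marked*, and $x_t\sim(4Q_s-q)/3$. Put

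$$\xi_t=\mathbf 1\{t\text{ is blank}\}\,h_{i_t}(x_t),\qquad g_t=\nu_{i_t}^{-1/2}z_{i_t}\xi_t .$$

Differentiating the product of the sample probabilities gives

$$\frac{d}{ds}\mathbb E_sf=4\delta\sum_{t=1}^n\mathbb E_s[fg_t]. \tag{2}$$

We now drop the subscript $s$. Extend the stream to all integer times. Set $M_t=M_0$ for $t\le0$, $M_t=M_n$ for $t\ge n$, and $\xi_t=g_t=0$ outside $[1,n]$.

The *input* $\omega_t$ consists of the sample, its label and the coins at time $t$. Let $\mathcal F_t$ be generated by $z$ and the inputs up to time $t$. The *skeleton* is the sequence of all indices and labels. It is independent of $z$. Given the skeleton and $z$, the $\xi_t$ are independent, centered and bounded by one in absolute value.

Let $w_i\ge2$ be the power of two with $1/4<\nu_iw_i\le1/2$, and let $w_*=\max_iw_i$. Choose an *offset* $o\in\{0,\dots,w_*-1\}$. The *windows* are the integer intervals $(u,u+w]$ with $w\in\{2,4,\dots,w_*\}$ and $u\equiv o\pmod w$. Any two windows are nested or disjoint.

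Let $I_i(t)$ be the window of length $w_i$ that contains $t$. Call $t$ *early* if it lies in the first half of $I_{i_t}(t)$. Each time is early for exactly half of the offsets, so

$$\sum_t\mathbb E[fg_t]=2\operatorname{avg}_o\mathbb E[fG],\qquad G=\sum_{t\text{ early}}g_t . \tag{3}$$

Let $e_r(i)=\mathbf 1\{i_r\ne i\}/(1-\nu_i)$. A product of these factors over part of a window of length $w_i$ has mean one. It lies in $[0,2]$, since $(1-\nu_i)^{w_i}\ge1/2$. Define

$$G^\circ=\sum_{t\text{ early}}g_t\prod_{r\in I_{i_t}(t),\ r\ne t}e_r(i_t).$$

A sample contributes to $G^\circ$ only if its index occurs nowhere else in its window.

*Lemma 2:* For every offset, $|\mathbb E[f(G^\circ-G)]|\le6\sqrt{nB}$.

*Proof:* Define the $\mathcal F_{t-1}$-measurable vectors

$$U_t(i)=\prod_{r\in I_i(t),\ r<t}e_r(i)-1,\qquad Y_t(i)=\sum_{t'}\xi_{t'}\prod_{r\in I_i(t),\ r<t,\ r\ne t'}e_r(i),$$

where $t'$ ranges over the early times in $I_i(t)$ with $t'<t$ and $i_{t'}=i$. Telescoping each product in $G^\circ$ over the times after its sample gives $G^\circ-G=\sum_t(R_t+R_t')$, where

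$$R_t=\mathbf 1\{t\text{ early}\}\,g_tU_t(i_t),\qquad R_t'=\sum_i\nu_i^{-1/2}z_iY_t(i)\big(e_t(i)-1\big).$$

Both terms have mean zero given $\mathcal F_{t-1}$.

The vectors $U_t$ and $Y_t$ are independent of $z$. Given the skeleton, each coordinate of $Y_t$ is a multiple of at most one $\xi_{t'}$, with coefficient at most two. Different coordinates use different times. Hence $Y_t$ is $4$-subgaussian.

For $U_t$ we use negative association of balls and bins [17]: the indicators $\mathbf 1\{i_r=i\}$ are negatively associated, and so are nonincreasing functions of disjoint sets of them. It follows that $\mathbb Ee^{b^TU_t}\le\prod_i\mathbb Ee^{b_iU_t(i)}$ when the entries of $b$ have one sign. By Hoeffding's lemma this is at most $e^{\|b\|^2/2}$. Splitting a general $b$ by sign and applying Cauchy–Schwarz shows that $U_t$ is $2$-subgaussian.

Let $\bar U_t,\bar Y_t$ be the conditional means given $(z,M_{t-1})$. By Lemma 1(a),

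$$\mathbb E\|\bar U_t\|^2\le4B,\qquad\mathbb E\|\bar Y_t\|^2\le8B. \tag{4}$$

Put $D_t=\mathbb E[f\mid\mathcal F_t]-\mathbb E[f\mid\mathcal F_{t-1}]$. Then $D_t=0$ outside $[1,n]$, $\sum_t\mathbb ED_t^2\le1$, and

$$\mathbb E[f(R_t+R_t')]=\mathbb E[D_t(R_t+R_t')].$$

Now $D_t$ is a function of $(z,M_{t-1},\omega_t)$, and $\omega_t$ is independent of the past given $z$. We may therefore replace $U_t,Y_t$ by $\bar U_t,\bar Y_t$ on the right side. Call the resulting terms $\bar R_t,\bar R_t'$. Since $e_t(i)-1=(\nu_i-\mathbf 1\{i_t=i\})/(1-\nu_i)$, averaging over $i_t$ and using (4) gives

$$\mathbb E\bar R_t^2\le\mathbb E\|\bar U_t\|^2\le4B,\qquad \mathbb E\bar R_t'^2\le\mathbb E\sum_i\frac{\bar Y_t(i)^2}{(1-\nu_i)^2}\le16B.$$

The claim follows from Cauchy–Schwarz. ∎

The next lemma treats the isolated samples at all timescales together.

*Lemma 3:* $\operatorname{avg}_o|\mathbb E[fG^\circ]|\le17\sqrt{nB}$.

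*Proof:* We condition on the skeleton throughout, including in all entropies. For any interval $I=(u,v]$ whose length $|I|\ge2$ is a power of two, define two sets of indices.

* $J_I$ consists of those $i$ with $w_i=|I|$ that occur exactly once in $I$, the occurrence being blank and in the first half.
* $E_I$ consists of those $i$ that have $w_i<|I|$ or have a marked occurrence in $I$.

These sets are disjoint, and

$$I\subsetneq I'\quad\Longrightarrow\quad J_I\cup E_I\subseteq E_{I'}. \tag{5}$$

For $i\in J_I$ occurring at time $t$, put $y_I(i)=\frac14(\nu_iw_i)^{-1/2}(1-\nu_i)^{1-w_i}\xi_t$. Given $\mathcal F_u$, these coordinates are independent, centered and bounded by one in absolute value. Moreover,

$$G^\circ=4\sum_{\text{windows }I}\sqrt{|I|}\;z_{J_I}^Ty_I. \tag{6}$$

Let $\mathcal G_I=\sigma(z_{E_I},M_u)$. The law of the inputs in $I$ given $\mathcal F_u$ depends only on $z_{E_I}$. Consequently,

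$$\text{given }\mathcal G_I,\text{ the inputs in }I\text{ and }M_u,\dots,M_v\text{ are jointly independent of }z. \tag{7}$$

Define

$$\bar z_I=\mathbb E[z_{J_I}\mid\mathcal G_I],\qquad \bar y_I=\mathbb E[y_I\mid z,M_u,M_v],$$

$$\alpha_I=\mathsf I(z_{J_I};M_u\mid z_{E_I}),\qquad \alpha_I'=\mathsf I(y_I;M_v\mid z,M_u).$$

By (7), $\bar y_I$ is a function of $(z_{E_I},M_u,M_v)$. By Lemma 1(a), $\mathbb E\|\bar z_I\|^2\le2\alpha_I$ and $\mathbb E\|\bar y_I\|^2\le2\alpha_I'$.

*Step 1: the timescales share one memory.* For fixed $u$ and $v$, we claim that

$$\sum_w\alpha_{(u,u+w]}\le B,\qquad \sum_w\alpha'_{(v-w,v]}\le B, \tag{8}$$

where $w$ ranges over $2,4,\dots,w_*$. By (5),

$$\alpha_{(u,u+w]}\le\mathsf H(M_u\mid z_{E_{(u,u+w]}})-\mathsf H(M_u\mid z_{E_{(u,u+2w]}}).$$

The vector $y_I$ depends only on the inputs in the first half of $I$, and the memory is a Markov chain given $z$. Hence

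$$\alpha'_{(v-w,v]}\le\mathsf H(M_v\mid z,M_{v-w})-\mathsf H(M_v\mid z,M_{v-w/2}).$$

Both sums telescope, which proves (8). An interval of length $w$ is a window for a fraction $1/w$ of the offsets. Thus, with sums taken over windows,

$$\operatorname{avg}_o\sum_{I:\,0<u<n}|I|\alpha_I\le nB,\qquad \operatorname{avg}_o\sum_{I:\,0<v<n}|I|\alpha_I'\le nB. \tag{9}$$

*Step 2: the remembered part of the signs.* In (6), write $z_{J_I}=\bar z_I+(z_{J_I}-\bar z_I)$. The first part is $G_1=4\sum_I\sqrt{|I|}\,\bar z_I^Ty_I$. Each $\xi_t$ appears in it at most once, with an $\mathcal F_{t-1}$-measurable coefficient, so the summands are orthogonal. If $u\le0$, then $\bar z_I=0$ and $\alpha_I=0$. If $u\ge n$, then $y_I=0$. By (9),

$$\operatorname{avg}_o\mathbb EG_1^2\le32nB. \tag{10}$$

*Step 3: the remaining part.* Consider $\mathbb E[f\,(z_{J_I}-\bar z_I)^Ty_I]$. It vanishes if $v\le0$ or $u\ge n$, because $y_I=0$. It vanishes by (7) if $u<n\le v$, because then $f=f(M_v)$.

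For $0<v<n$, the variables $f$ and $y_I$ are independent given $(z,M_u,M_v)$. The term therefore equals $\mathbb E[fW_I]$, where

$$W_I=(z_{J_I}-\bar z_I)^T\bar y_I .$$

The $W_I$ are pairwise orthogonal. Suppose first that $I$ precedes $I'=(u',v']$. Then $W_I$ and $z_{J_{I'}}-\bar z_{I'}$ are $\mathcal F_{u'}$-measurable, while

$$\mathbb E[\bar y_{I'}\mid\mathcal F_{u'}]=\mathbb E[y_{I'}\mid z,M_{u'}]=0.$$

Suppose next that $I\subsetneq I'$. By (5), both $W_I$ and $\bar y_{I'}$ are functions of $z_{E_{I'}}$ and $M_{u'},\dots,M_{v'}$. By (7), $z_{J_{I'}}-\bar z_{I'}$ has mean zero given these variables. In both cases $\mathbb E[W_IW_{I'}]=0$.

Let $\Sigma=\mathbb E[\bar y_I\bar y_I^T\mid\mathcal G_I]$. By Jensen's inequality, $\Sigma\preceq\mathbb E[y_Iy_I^T\mid\mathcal G_I]\preceq\mathrm{Id}$. Use (7), and then apply Lemma 1(b) conditionally on $\mathcal G_I$:

$$\mathbb EW_I^2\le\mathbb E\,z_{J_I}^T\Sigma z_{J_I}\le4\alpha_I+2\mathbb E\|\bar y_I\|^2\le4(\alpha_I+\alpha_I').$$

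For $G_2=4\sum_{I:\,0<v<n}\sqrt{|I|}\,W_I$, orthogonality and (9) now give $\operatorname{avg}_o\mathbb EG_2^2\le128nB$.

We have shown that $\mathbb E[fG^\circ]=\mathbb E[f(G_1+G_2)]$. Since $|f|\le1$ and $\sqrt{32}+\sqrt{128}<17$, the claim follows from this bound and (10), after averaging over the skeleton. ∎

We now have the following result.

*Theorem 1:* Under Assumption 2 and (1), every $B$-bit streaming algorithm that reads $n$ samples satisfies

$$|\mathbb E_+f-\mathbb E_-f|\le368\,\delta\sqrt{nB}.$$

*Proof:* By (3) and Lemmas 2 and 3, the sum in (2) is at most $46\sqrt{nB}$ in absolute value. Integrate (2) over $s\in[-1,1]$. ∎

## IV. Construction of the Hard MDPs

By Assumption 2, the states can be split into three groups with $\nu$-masses in $[1/5,3/5]$. To do so, fill each of two groups until its mass first reaches $1/5$, and let the rest form the third. We call one group $T$, to be chosen below, and the others $S_+$ and $S_-$. Set $k=\pm1$ on $S_\pm$ and $k=0$ on $T$.

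For $j\in T$, take parameters $d_j\in[\nu_j/4,3\nu_j/4]$ and $\mu_j\in[-1/4,1/4]$. Set $d_j=\mu_j=0$ off $T$, and let $r=1-\sum_jd_j\in[11/20,1]$. For $a=\pm1$, define

$$p(i,j,a)=\begin{cases}d_j,&j\in T,\\[1mm] r\,\dfrac{1\pm a\mu_i}{2}\,\dfrac{\nu_j}{\nu(S_\pm)},&j\in S_\pm .\end{cases} \tag{11}$$

On $S_\pm$ the ratio $p(i,j,a)/\nu_j$ lies in $[11/32,25/8]$, so Assumption 1 holds.

Under the Gibbs policy, $P^\theta k=r\mu\tanh\theta$ and $P^\theta\mu=(d^T\mu)\mathbf 1$. Therefore

$$V^\theta=k+\gamma r\tanh\theta\,\Big(\mu+\frac{\gamma\,d^T\mu}{1-\gamma}\mathbf 1\Big), \tag{12}$$

$$\rho(\theta)=\beta^Tk+\gamma r\Delta\tanh\theta,\qquad \Delta=\beta^T\mu+\frac{\gamma\,d^T\mu}{1-\gamma}.$$

Suppose that a sign $s$ satisfies

$$s\Delta\ge6\epsilon/\gamma, \tag{13}$$

so that $s\gamma r\Delta\ge3\epsilon$. Then a correct answer to any of the three tasks reveals $s$. Since $3\tanh1>1$, an accurate estimate of $\rho(1)-\beta^Tk$ has sign $s$, and comparison must return $\theta=-s$. Since $3/\cosh^21>1$, we have $s\rho'>\epsilon$ on $[-1,1]$. Hence an $\epsilon$-stationary point satisfies $s\theta<0$.

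We associate a stream with (11). Draw $i\sim\nu$ and $x=(x^0,x^1,x^2)\in\{\pm1\}^3$ as follows. If $i\notin T$, then $x$ is uniform. If $i\in T$, then $x^0=1$ with probability $d_i/\nu_i$. Given $x^0$, the bits $x^1,x^2$ are independent, with mean $\mu_i$ if $x^0=1$ and mean zero otherwise.

*Lemma 4:* Let $B\ge\log_2N$. A streaming algorithm with $5B$ bits and $2n$ samples can simulate $n$ steps of a $B$-bit online algorithm on (11), started in $S_+$, without knowing $d$ or $\mu$.

*Proof:* The simulator attaches two hidden bits $b,\tilde b$ to the current state, fair at the start. To produce a successor under action $a$, it reads a sample $(i,x)$. If $i\in T$ and $x^0=1$, the successor is $i$, with attached bits $x^1,x^2$. Otherwise the successor is drawn from $\nu$ conditioned on $S_{ab}$, with fresh fair bits. The extra successor is produced in the same way from its own action, another sample and $\tilde b$.

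Given the history seen by the online algorithm, the bits attached to $X_t$ are independent with mean $\mu_{X_t}$. The two successors are thus independent, with the laws (11).

The simulator produces the extra successor first. Between samples it stores the memory, at most two states, two bits and two actions. As $N\ge5$, this takes $B+2\lceil\log_2N\rceil+4\le5B$ bits. ∎

The first proposition is the usual two-point bound, which does not use the memory limit.

*Proposition 1:* Under Assumption 2, if $\epsilon\le\gamma\sqrt{\chi\nu_{\min}}/72$, then each task requires $n\ge c\chi/\epsilon^2$ steps.

*Proof:* Choose $T$ to carry at least a third of the sum $\chi$. On $T$, set $d_j=\nu_j/2$ and $\mu_j=s\eta\beta_j/\nu_j$, where $\eta=18\epsilon/(\gamma\chi)$. Then $|\mu_j|\le\eta\sqrt{\chi/\nu_{\min}}\le1/4$. Also $s\Delta\ge\eta\chi/3$, which gives (13).

The divergence between signs with means $\mu_j$ and $-\mu_j$ is at most $3\mu_j^2$. One stream sample therefore has divergence at most $3\eta^2\chi$ between $s=1$ and $s=-1$. The simulation of Lemma 4 identifies $s$ with probability at least $2/3$ from $2n$ samples. Pinsker's inequality gives $1/9\le3n\eta^2\chi$. ∎

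*Proposition 2:* Under Assumption 2, suppose that $B\ge\log_2N$, $\lambda^2\ge1728\chi/(1-\gamma)^2$ and $\epsilon\le\gamma\lambda\sqrt{\nu_{\min}}/432$. Then each task requires $n\ge c\lambda^2/(B\epsilon^2)$ steps.

*Proof:* Choose $T$ to carry at least a third of the sum $\lambda$. Let $\eta=54\epsilon/(\gamma\lambda)$, draw uniform signs $z$, and set on $T$

$$d_j=\frac{2+z_j}{4}\,\nu_j,\qquad \mu_j=-\frac{s\eta}{\sqrt{\nu_j}}\cdot\frac{2z_j}{2+z_j}=\frac{s\eta}{\sqrt{\nu_j}}\cdot\frac{2-4z_j}{3}.$$

The condition on $\epsilon$ gives $|\mu_j|\le1/4$. Averaged over $z_j$, the product $d_j\mu_j$ seen along the trajectory is zero, whereas the term $\beta_j\mu_j$ in the objective is biased in the direction of $s$. Explicitly,

$$\frac{s\Delta}{\eta}=\frac23\sum_{j\in T}\frac{\beta_j}{\sqrt{\nu_j}}-\sum_{j\in T}z_j\Big(\frac{4\beta_j}{3\sqrt{\nu_j}}+\frac{\gamma\sqrt{\nu_j}}{2(1-\gamma)}\Big).$$

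The mean is at least $2\lambda/9$. Since $\chi\ge1$, the standard deviation is at most $4\sqrt\chi/(3(1-\gamma))$. By Chebyshev's inequality,

$$\Pr\big(s\Delta<\eta\lambda/9\big)\le\frac{144\chi}{(1-\gamma)^2\lambda^2}\le\frac1{12}.$$

Thus (13) holds with probability at least $11/12$. For either value of $s$, the simulator guesses $s$ with probability at least $11/18$. Let $f$ be the mean of its guess given its final memory. Then $\mathbb E_+f-\mathbb E_-f\ge4/9$.

It remains to verify (1), with $q$ uniform on $\{\pm1\}^3$. For $i\in T$ and $x^0=1$,

$$\frac{Q_s(x\mid i,z_i)}{q(x)}=\frac{2+z_i}{2}(1+\mu_ix^1)(1+\mu_ix^2)\ge\frac9{32}.$$

In all other cases this ratio is at least $1/2$ and does not depend on $s$. Since $\mu_i^2$ does not depend on $s$, (1) holds with $\delta=2\eta$ and

$$h_i(x)=-\mathbf 1\{i\in T,\ x^0=1\}\,(x^1+x^2)/2 .$$

Theorem 1 and Lemma 4 give $4/9\le736\,\eta\sqrt{10nB}$, as required. ∎

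*Theorem 2:* Under Assumption 2, suppose that $B\ge\log_2N$ and $\Lambda_B/\epsilon^2\ge C/\nu_{\min}$. Any $B$-bit online algorithm that solves evaluation, comparison or stationarity uses at least $c\Lambda_B/\epsilon^2$ steps.

*Proof:* Put $C_1=1728/(1-\gamma)^2$. If $\lambda^2/B\le C_1\chi$, then $\Lambda_B\le(1+C_1)\chi$, and we apply Proposition 1. Otherwise $\lambda^2\ge C_1\chi$ and $\Lambda_B\le2\lambda^2/B$, and we apply Proposition 2. In each case the condition on $\epsilon$ holds when $C$ is large enough. ∎

## V. The Bounded Memory Critic Algorithm

The critic follows the policy to be evaluated and ignores the extra successor. It issues *requests* for states. Each request is answered by the discounted return from the next visit to its state. All returns share one eligibility trace, so the main storage cost is the set of unanswered requests.

Fix positive integers $m$ and $n_0$. Each state with $\beta_i>0$ receives $N_i$ requests, each of *weight* $\beta_i/N_i$ and *length* $L_i$, where

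$$N_i=\Big\lceil n_0\nu_i\min\Big\{1,\frac{m\beta_i}{\lambda\sqrt{\nu_i}}\Big\}\Big\rceil,\qquad L_i=\lceil1/\nu_i\rceil .$$

Let $n_1=\lceil2n_0+2/\nu_{\min}+(2/m)\sum_i\nu_i^{-1}\rceil$. Since $L_i\le2/\nu_i$, we have, over the states with $\beta_i>0$,

$$\sum_i\frac{\beta_i^2}{N_i}\le\frac{\Lambda_m}{n_0},\qquad \max_iN_iL_i\le n_1,\qquad \sum_iN_iL_i\le mn_1. \tag{14}$$

List the requests state by state, in order of nondecreasing length. Fill a first *lane* from this list until its total length is at least $n_1$, then a second lane, and so on. By (14), there are at most $m$ lanes, and each state appears in at most two of them.

The *release time* of a request is the total length of its predecessors in its lane, and is less than $n_1$. This schedule depends only on the known data.

The *rank* of an open request is one plus the number of requests opened after it in its lane. The *load* is the sum of the ranks of all open requests. Start with no open requests, a clock $\tau=0$, and $\ell_0=\hat\rho_0=0$. At each step $t\ge1$, do the following.

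(A) [Release] If $\tau<n_1$ and the load is at most $20m$, open all requests with release time $\tau$ and increase $\tau$ by one.

(B) [Service] Observe $X_t$ and close all open requests for this state. Let $\kappa_t$ be their total weight.

(C) [Estimate update] Draw $Z_t$ from the policy and set

$$\ell_t=\gamma\ell_{t-1}+\kappa_t,\qquad \hat\rho_t=\hat\rho_{t-1}+\ell_t\,k(X_t,Z_t).$$

## VI. Convergence Analysis

Assumption 1 is in force throughout this section. At each step, an open request for state $i$ closes with conditional probability at least $\nu_i/4$.

*Lemma 5:* Given $\tau$, the set of open requests can be stored in $67m$ bits. The expected time until all requests have closed is at most $2n_1+C\nu_{\min}^{-1}(1+\ln N)$.

*Proof:* Step (A) opens at most one request per lane and raises each existing rank by at most one. The load therefore never exceeds $41m$. For each lane, record which of its latest requests are open by a binary word whose length is the largest open rank. With separators, this takes at most $42m$ ternary symbols, and so at most $67m$ bits.

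Lengths do not decrease along a lane, and the clock advances at most once per step. Hence, $l$ steps after a request for $i$ is opened, its rank is at most $1+l/L_i$. Its expected contribution to the load, summed over the beginnings of all steps, is at most

$$\sum_{l\ge1}(1-\nu_i/4)^l\,(1+l/L_i)\le\frac4{\nu_i}+\frac{16}{\nu_i^2L_i}\le20L_i .$$

By (14), the expected sum of the loads is at most $20mn_1$. The expected number of steps that begin with load above $20m$ is thus at most $n_1$. It follows that all requests are opened in expected time at most $2n_1$.

After a further $l$ steps, some request remains open with probability at most $\min\{1,Ne^{-l\nu_{\min}/4}\}$. Summing over $l$ completes the proof. ∎

*Proposition 3:* In exact arithmetic, the limit $\hat\rho_\infty$ of the estimates satisfies

$$\mathbb E\big(\hat\rho_\infty-\rho(\theta)\big)^2\le\frac{72\,\Lambda_m}{(1-\gamma)^4\,n_0}.$$

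*Proof:* Let $\psi_t=k(X_t,Z_t)+\gamma V^\theta(X_{t+1})-V^\theta(X_t)$. Then $|\psi_t|\le2/(1-\gamma)$. Given the history up to $X_t$, the trace $\ell_t$ is determined and $\psi_t$ has mean zero.

All requests close almost surely, so $\sum_t\kappa_t=1$ and $\sum_t\kappa_tV^\theta(X_t)=\rho(\theta)$. Summation by parts gives $\hat\rho_\infty-\rho(\theta)=\sum_t\ell_t\psi_t$. By orthogonality and Young's convolution inequality,

$$\mathbb E\big(\hat\rho_\infty-\rho(\theta)\big)^2\le\frac4{(1-\gamma)^2}\,\mathbb E\sum_t\ell_t^2\le\frac4{(1-\gamma)^4}\,\mathbb E\sum_t\kappa_t^2 .$$

Two requests for $i$ that are $l$ places apart in a lane open at least $lL_i$ steps apart. They close together with probability at most $e^{-l/4}$, and $1+2\sum_{l\ge1}e^{-l/4}<9$. Each state uses at most two lanes, which costs a further factor of two. Hence $\mathbb E\sum_t\kappa_t^2\le18\sum_i\beta_i^2/N_i$, and (14) gives the claim. ∎

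Define the burn-in time, which does not depend on $\epsilon$, by

$$n_*=\frac1B\sum_i\frac1{\nu_i}+\frac{1+\ln N}{\nu_{\min}}.$$

*Theorem 3:* If $B\ge C\ln(2/(\epsilon\nu_{\min}))$, then a $B$-bit online algorithm solves evaluation and comparison, for arbitrary stationary policies, in at most $C(\Lambda_B/\epsilon^2+n_*)$ steps.

*Proof:* Take $m=\lfloor B/134\rfloor\ge1$, so that $\Lambda_m\le268\Lambda_B$, and take

$$n_0=\big\lceil3456\,\Lambda_m(1-\gamma)^{-4}\epsilon^{-2}\big\rceil .$$

By Proposition 3, $|\hat\rho_\infty-\rho(\theta)|\le\epsilon/2$ with probability at least $11/12$. By Lemma 5 and Markov's inequality, all requests close within $C(\Lambda_B/\epsilon^2+n_*)$ steps with probability at least $11/12$. On this event, stopping after another $C\ln(2/\epsilon)$ steps changes the estimate by at most $\epsilon/4$.

Let $n$ be the total number of steps. Round $\ell_t$ and $\hat\rho_t$ to multiples of $\epsilon(1-\gamma)/(8n)$ at each update. This adds an error of at most $\epsilon/4$. Since $n$ is polynomial in $1/\epsilon$ and $1/\nu_{\min}$, these two numbers and the counters fit in $B/2$ bits. By Lemma 5, the open requests fit in the other half.

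Evaluation thus succeeds with probability at least $5/6$. For comparison, evaluate the two policies in succession, each to accuracy $\epsilon/2$. ∎

Theorems 2 and 3 together give our main result.

*Theorem 4:* Under Assumptions 1 and 2, suppose that $B\ge C\ln(2/(\epsilon\nu_{\min}))$ and $\Lambda_B/\epsilon^2\ge Cn_*$. In the worst case over policies, the least number of steps in which a $B$-bit online algorithm solves evaluation, or comparison, is

$$\Theta\left(\frac1{\epsilon^2}\left[\sum_i\frac{\beta_i^2}{\nu_i}+\frac1B\Big(\sum_i\frac{\beta_i}{\sqrt{\nu_i}}\Big)^2\right]\right),$$

with constants depending only on $\gamma$. This holds with or without the second successor.

## VII. Examples

*Uniform weights.* If $\beta$ and $\nu$ are uniform and $N\ge5$, then $\chi=1$ and $\lambda^2=N$. For $\epsilon^{-2}\ge CN\ln N$ and $B\ge C\ln(N/\epsilon)$, the complexity is $\Theta(\epsilon^{-2}(1+N/B))$. By Proposition 2, the lower bound $cN/(B\epsilon^2)$ holds more widely, for all $\epsilon\le\gamma/432$, $N\ge1728/(1-\gamma)^2$ and $B\ge\log_2N$.

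*Average cost.* Under Assumption 1, correlations along the trajectory decay as $(3/4)^l$. The running mean of the costs therefore evaluates the average cost in $O(\epsilon^{-2})$ steps with $O(\ln(2/\epsilon))$ bits, for every $\nu$. In contrast, the discounted objective with $\beta=\nu$ has

$$\Lambda_B=1+\frac1B\Big(\sum_i\sqrt{\nu_i}\Big)^2,$$

although these weights are within a factor of four of the stationary distribution.

*Many timescales.* Let $N$ be large and $\nu_i\propto1/i$. Let $\beta_i\propto i^{-3/2}$ for $\sqrt N\le i\le N$, and $\beta_i=0$ otherwise. Then $\chi\asymp\ln N$ and $\lambda^2\asymp\sqrt N\ln^3N$. Any set of states whose frequencies agree within a factor of two contributes only $O(N^{1/4}\sqrt{\ln N})$ to $\lambda$. A lower bound based on one such set would miss a factor of order $\ln^2N$ in the memory term.

## VIII. Concluding Remarks

We determined the tradeoff between memory and time for evaluating and comparing policies under the weighted discounted cost, in the range of Theorem 4. The lower bound passes to every larger class of MDPs. By (12), the value functions of all the Gibbs policies in a hard instance lie in one two-dimensional subspace. The existence of a few exact features therefore does not remove the penalty when those features must be learned.

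Our bounds concern speed and do not rule out asymptotic convergence with little memory. For stationarity we proved only the lower bound. It would be interesting to obtain a matching actor for general policy parameterizations, and to find the sharp dependence on the discount factor and the mixing time.
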